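# Approximate controllability of semilinear impulsive wave equations without compactness of the semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrating systems that receive sudden blows are modelled by impulsive wave equations. Their semigroup is never compact, so the resolvent and fixed-point criterion for approximate controllability ($\mathcal A$-controllability) does not apply to them. This paper asks whether its conclusion survives for bounded Lipschitz nonlinearities acting pointwise on the displacement. For nonlinearities with a uniform mean, such as the sine-Gordon term, it does for arbitrary bounded control operators in any dimension, provided the final impulse-free interval is at least four times as long as a linear control time. For a string with one scalar control, whose profile is nonzero almost everywhere and has no vanishing Fourier coefficient, the linear time $2\pi$ suffices for every such nonlinearity that is equicontinuous in $(t,x)$. Autonomous nonlinearities with piecewise continuous profiles are treated in a longer time. Finally, a smooth, arbitrarily small nonlinearity $f(t,x,\eta)$ can destroy $\mathcal A$-controllability of the string in time $2\pi$.

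## 1. Introduction

Impacts change the state of an elastic structure almost instantly. If the structure is driven through a fixed actuator, one usually cannot reach every state, and the natural goal is to come arbitrarily close to it.

A standard route to this property is the resolvent condition of Bashirov and Mahmudov [2], [3]. Mahmudov [4] extended it to linear impulsive systems. Asadzade and Mahmudov [1] then considered

$$
\begin{cases}
\xi'(t)=A\xi(t)+\Omega u(t)+\kappa(t,\xi(t)), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
\Delta\xi(t_k)=B_k\xi(t_k)+D_kv_k, & k=1,\dots,p,\\
\xi(0)=\xi_0 .
\end{cases}\tag{1.1}
$$

Here $A$ generates a semigroup $S(t)$ on a Hilbert space $H$, the operators $\Omega,B_k,D_k$ are bounded, and $0<t_1<\dots<t_p<b$. The controls are $u\in L^2([0,b],U)$ and $v_k\in U$, and solutions are left continuous. By [1, Theorem 3.2], system (1.1) inherits $\mathcal A$-controllability from its linear part if $\kappa$ is bounded and continuous and $S(t)$ is compact for $t>0$.

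The first application in [1] is the impulsive string

$$
\eta_{tt}=\eta_{xx}+h(x)u(t)+f(t,x,\eta),\qquad \eta(t,0)=\eta(t,\pi)=0,\qquad h=\sum_{m\ge1}\gamma_m\sin mx\in L^2(0,\pi), \tag{1.2}
$$

with a scalar control, jumps at the times $t_k$, and $f$ independent of $x$. For $f=0$ it is $\mathcal A$-controllable when $b-t_p\ge2\pi$ and all $\gamma_m\neq0$ (see [4, Theorem 8] and [5]). The semilinear statement [1, Theorem 5.1] keeps the compactness hypothesis. Since the wave group is unitary, that hypothesis cannot hold. We therefore ask whether the conclusion is true without it.

The obstacle is that accurate steering requires very large controls. These can make $f(t,x,\eta)$ oscillate along characteristics, which leaves an error that is weakly small but has energy of order one.

Other approaches need more from the actuator. Zhou [6] and Naito [7] impose conditions on the range of the control operator. Guevara and Leiva [8] use controllability on arbitrarily short intervals. Zuazua [9] and Joly and Laurent [10] start from exactly controllable linear waves. Buffe, Duca and Parada [11] use several control profiles and a power nonlinearity. None of these covers (1.2) with a general profile.

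Let $f$ be bounded and Lipschitz in $\eta$. We prove the following.

1. In any dimension, suppose that $f$ has a uniform mean in $\eta$. Suppose also that $[0,b]$ splits into four intervals on each of which the linear wave system is $\mathcal A$-controllable, and that the jump maps after the first interval are invertible. Then the semilinear system is $\mathcal A$-controllable. Nothing further is required of $\Omega$ or $D_k$.
2. For (1.2) with all $\gamma_m\ne0$, the time $b-t_p\ge2\pi$ suffices if $h\neq0$ almost everywhere and $f$ is continuous in $(t,x)$ uniformly in $\eta$.
3. For (1.2) with all $\gamma_m\neq0$ and $f=f(\eta)$, an explicit longer time suffices if $f$ is odd, or if $h\neq0$ almost everywhere on some interval.
4. The uniformity in item 2 cannot be omitted, even for small smooth $f(t,x,\eta)$. So compactness cannot simply be deleted from [1, Theorem 3.2], even for pointwise nonlinearities.

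The positive results use large trajectories from rest to rest, as in Coron's return method [12]. They smooth the nonlinearity by a superimposed signal, as in the dither technique of Zames and Shneydor [13]. The main new step is to use two independent random vibrations, each of which averages the nonlinearity while the error made by the other is corrected.

Section 2 gives the hypotheses and an averaging lemma. Section 3 treats general actuators and Section 4 treats the string. Section 5 contains the counterexample, and Section 6 gives applications.

## 2. Theoretical background

All spaces are real. Let $G\subset\mathbb R^d$ be a bounded domain. Let $\mathcal L$ be a positive definite self-adjoint operator in $L^2(G)$ with compact resolvent, and suppose that

$$\mathcal Le=\omega^2e,\qquad \omega>0,\qquad e\neq0\ \text{ a.e.}$$

for some eigenfunction $e$. The Dirichlet Laplacian is an example. Give $H=D(\mathcal L^{1/2})\times L^2(G)$ the energy norm and put

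$$A(\eta,\psi)=(\psi,-\mathcal L\eta),\qquad P(\eta,\psi)=\eta,\qquad Jg=(0,g),\qquad \kappa(t,\xi)=Jf(t,\cdot,P\xi).$$

From now on (1.1) refers to this setting, and "the linear system" means $f=0$. The group $S(t)$ is unitary and $P:H\to L^2(G)$ is compact. If there are no impulses, we set $t_p=0$.

**Definition 2.1.** A *control* on $[s,t]$ consists of $u|_{[s,t]}$ and the $v_k$ with $s\le t_k<t$. The system is *$\mathcal A$-controllable on $[s,t]$* if, from every state at time $s$, the states reachable at time $t$ are dense in $H$.

Write $f_\sigma(t,x,r)=\sigma^{-1}\int_r^{r+\sigma}f(t,x,s)\,ds$. We use three hypotheses.

**$(H_1)$** The function $f$ is measurable, $|f|\le N$, and $|f(t,x,r)-f(t,x,r')|\le\ell|r-r'|$.

**$(H_2)$** For almost every $(t,x)$, $f_\sigma(t,x,r)$ tends to a limit $\bar f(t,x)$ as $\sigma\to\infty$, uniformly in $r\in\mathbb R$.

**$(H_3)$** The functions $f(\cdot,\cdot,r)$, $r\in\mathbb R$, are equicontinuous on $[0,b]\times\overline G$.

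Hypothesis $(H_2)$ holds if $f(t,x,\cdot)$ is almost periodic up to a term vanishing at infinity. Hypothesis $(H_3)$ holds for every $f=f(r)$.

Under $(H_1)$, mild solutions exist and are unique. By Gronwall's lemma, two solutions with the same control satisfy

$$\|\xi(t)-\tilde\xi(t)\|\le C\|\xi(s)-\tilde\xi(s)\|,\qquad s\le t, \tag{2.1}$$

with $C$ independent of the control.

**Lemma 2.1.** *Under $(H_1)$, if (1.1) is $\mathcal A$-controllable on $[0,b]$, then so is the linear system.*

*Proof.* Start both systems from $0$. Their final states differ by at most a constant independent of the control. Every point of $H$ therefore lies within a fixed distance of the linear reachable subspace. By scaling, that subspace is dense. ∎

We abbreviate $f(t,x,\eta(t,x))$ to $f(\eta)$. For an interval $I\subset[0,b]$, set

$$M_Ig=\int_IS(-t)Jg(t)\,dt,\qquad\text{so that}\qquad \|M_Ig\|\le\sqrt b\,\|g\|_{L^2(I\times G)} .$$

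Let $\mathcal K(I,C)$ be the set of functions $t\mapsto PS(t)q(t)$, where $q:I\to H$ is bounded by $C$ and $C$-Lipschitz. These functions are equi-Lipschitz into $L^2(G)$ and take values in a fixed compact set. By the Ascoli–Arzelà theorem, $\mathcal K(I,C)$ is relatively compact in $L^2(I\times G)$.

Let $\alpha,\beta$ be independent standard normal variables, and define

$$\zeta_R=R(\alpha e,\omega\beta e),\qquad w_R(t)=PS(t)\zeta_R=R\,a(t)\,e,\qquad a(t)=\alpha\cos\omega t+\beta\sin\omega t .$$

The next lemma is related to velocity averaging [14]. Its key feature is uniformity in $Z$, which will be the response to an arbitrarily large control.

**Lemma 2.2.** *Let $(H_1)$ hold and let $\mathcal K=\mathcal K(I,C)$. As $R\to\infty$,*

$$\sup_{Z\in L^2(I\times G)}\ \mathbb E\sup_{z\in\mathcal K}\big\|M_I\big[f(w_R+Z+z)-f(w_R+Z)\big]\big\|\to0 . \tag{2.2}$$

*If $(H_2)$ also holds, then*

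$$\sup_{Z\in L^2(I\times G)}\ \mathbb E\sup_{z\in\mathcal K}\big\|M_I\big[f(w_R+Z+z)-\bar f\,\big]\big\|\to0 . \tag{2.3}$$

*Proof.* **Step 1.** Fix $\sigma$ and put $g=f-f_\sigma$. Then $|g|\le2N$, $g$ is $2\ell$-Lipschitz in $r$, and $g=\partial_r\Gamma$, where

$$\Gamma(t,x,r)=-\frac1\sigma\int_0^\sigma(\sigma-s)f(t,x,r+s)\,ds,\qquad|\Gamma|\le N\sigma/2 .$$

If $Y$ is normal with any mean and standard deviation $\varsigma$, integration by parts gives $|\mathbb E\,g(t,x,Y)|\le N\sigma/\varsigma$.

Let $g_t=g(t,\cdot,w_R(t)+Z(t))$. The vector $g_s$ is a function of $a(s)$. Conditionally on $a(s)$, the variable $a(t)$ is normal with standard deviation $|\sin\omega(t-s)|$. Hence

$$
\begin{aligned}
\mathbb E\|M_Ig(w_R+Z)\|^2
&=\iint_{I^2}\mathbb E\big\langle S(-t)J\,\mathbb E[g_t\mid a(s)],\,S(-s)Jg_s\big\rangle\,dt\,ds\\
&\le2N|G|^{1/2}\iint_{I^2}\Big\|\min\Big\{2N,\frac{N\sigma}{R\,|e\sin\omega(t-s)|}\Big\}\Big\|_{L^2(G)}dt\,ds=:\delta_R^2 .
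\end{aligned}
$$

The number $\delta_R$ does not depend on $Z$, and it tends to $0$ by dominated convergence.

**Step 2.** Let $z_1,\dots,z_n$ be an $\varepsilon$-net of $\mathcal K$. Applying Step 1 to each $Z+z_i$ gives

$$\mathbb E\sup_{z\in\mathcal K}\|M_Ig(w_R+Z+z)\|\le n\delta_R+2\ell\sqrt b\,\varepsilon .$$

So for fixed $\sigma$ the left side tends to $0$ uniformly in $Z$. Note that $0\in\mathcal K$.

It remains to estimate the contribution of $f_\sigma$. This function is $2N/\sigma$-Lipschitz in $r$, so it contributes $O(1/\sigma)$ to (2.2). To (2.3) it contributes at most $\sqrt b\,\|\sup_r|f_\sigma-\bar f|\|_{L^2}$, which tends to $0$ as $\sigma\to\infty$ by $(H_2)$. Let $R\to\infty$ and then $\sigma\to\infty$. ∎

## 3. $\mathcal A$-controllability of impulsive wave equations

**Theorem 3.1.** *Let $(H_1)$ and $(H_2)$ hold. Let $0=\tau_0<\tau_1<\tau_2<\tau_3<\tau_4=b$ be different from the impulse times. Assume that the linear system is $\mathcal A$-controllable on each $[\tau_{j-1},\tau_j]$, and that $\mathrm{Id}+B_k$ is invertible whenever $t_k>\tau_1$. Then (1.1) is $\mathcal A$-controllable on $[0,b]$.*

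*Proof.* Fix $\xi_0$, a target $\xi_*$, and $\varepsilon\in(0,1)$. Constants $C$ do not depend on $R$, $\varepsilon$, the controls or the random variables.

Let $\Phi(t)$ be the solution operator of the uncontrolled linear system from $\tau_1$ to $t$. Both $\Phi$ and $\Phi^{-1}$ are bounded on $[\tau_1,b]$. For a control $c$, the function $y=\Phi^{-1}\xi$ satisfies

$$y(t)=y(s)+E_c(s,t)+\int_s^t\Phi(r)^{-1}Jf(\eta)\,dr,\qquad\eta=P\Phi y, \tag{3.1}$$

where

$$E_c(s,t)=\int_s^t\Phi(r)^{-1}\Omega u(r)\,dr+\sum_{s\le t_k<t}\Phi(t_k^+)^{-1}D_kv_k .$$

Equation (3.1) is uniquely solvable in both time directions. By assumption, the vectors $E_c(\tau_{j-1},\tau_j)$ are dense in $H$ for $j=2,3,4$.

**Step 1. Two independent vibrations.** Let $I_1,\dots,I_n$ be the components of $(\tau_1,\tau_3)\setminus\{\tau_2,t_1,\dots,t_p\}$. On $I_i$ we have $\Phi(t)=S(t)T_i$ with a fixed invertible operator $T_i$. Take $2n$ independent copies $\zeta_i,\zeta_i'$ of $\zeta_R$ and put

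$$\zeta=\sum_iT_i^{-1}\zeta_i,\qquad\zeta'=\sum_iT_i^{-1}\zeta_i' .$$

Choose a control $c_1$ on $[0,\tau_1]$ that steers the linear system from $\xi_0$ to within distance $1$ of $\zeta$. Let $X$ be the state of the semilinear system at time $\tau_1$ under $c_1$.

Choose $c_4$ on $[\tau_3,b]$ with $\|\zeta'+E_{c_4}(\tau_3,b)-\Phi(b)^{-1}\xi_*\|<1$. Solve (3.1) backward from $\xi(b)=\xi_*$ with this control, and let $Y$ be the resulting value of $y(\tau_3)$. Since $f$ is bounded,

$$\|X-\zeta\|\le C,\qquad\|Y-\zeta'\|\le C. \tag{3.2}$$

**Step 2. Add $Y$, then subtract $X$.** Put $\mu=\int_{\tau_1}^{\tau_3}\Phi^{-1}J\bar f\,dt$. Choose $c_2$ and $c_3$ with

$$\|E_{c_2}(\tau_1,\tau_2)-Y+\mu\|<\varepsilon,\qquad\|E_{c_3}(\tau_2,\tau_3)+X\|<\varepsilon .$$

Make each of the four choices by taking the first suitable member of a fixed sequence of controls with dense linear endpoints. The choices are then measurable. Moreover, $X,c_1,c_3$ depend only on $\zeta$, while $Y,c_2,c_4$ depend only on $\zeta'$.

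Now run (1.1) from $\xi_0$ with $c_1,c_2,c_3,c_4$ in succession. By (3.1),

$$\|y(\tau_3)-Y\|\le2\varepsilon+C\sum_{i=1}^n\big\|M_{I_i}[f(\eta)-\bar f\,]\big\| . \tag{3.3}$$

**Step 3. Averaging.** By (3.1), (3.2) and the choice of $c_2$,

$$
y(t)=\begin{cases}\zeta+E_{c_2}(\tau_1,t)+q(t),&\tau_1<t<\tau_2,\\[2pt]
\zeta'+\big[X+E_{c_3}(\tau_2,t)\big]+q(t),&\tau_2<t<\tau_3,\end{cases}
$$

where $q$ is bounded by $C$ and $C$-Lipschitz on each of the two intervals. In both lines the middle term is independent of the first term.

Thus on $I_i\subset(\tau_1,\tau_2)$ we can write

$$\eta=PS(t)\zeta_i+Z+z,$$

where $Z$ is independent of $\zeta_i$ and $z\in\mathcal K(I_i,C)$. On $I_i\subset(\tau_2,\tau_3)$ the same holds with $\zeta_i'$ in place of $\zeta_i$.

Condition on the other $2n-1$ variables and apply (2.3). The expectation of the sum in (3.3) then tends to $0$ as $R\to\infty$. For large $R$, some outcome satisfies $\|y(\tau_3)-Y\|<3\varepsilon$. The controls for that outcome are deterministic, and (2.1) gives $\|\xi(b)-\xi_*\|\le C\varepsilon$. ∎

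**Corollary 3.1.** *Let $(H_1)$ and $(H_2)$ hold, and let $\xi'=A\xi+\Omega u$ be $\mathcal A$-controllable in time $T_0$. If $b-t_p\ge4T_0$, then (1.1) is $\mathcal A$-controllable for arbitrary $B_k$ and $D_k$.*

*Proof.* Take $\tau_j=b-(4-j)T_0$ for $j=1,2,3$. ∎

Combine this with Lemma 2.1. For autonomous $f$ satisfying $(H_1)$ and $(H_2)$, and without impulses, the minimal linear and semilinear control times satisfy

$$T_{\rm lin}\le T_f\le4T_{\rm lin}.$$

In particular, one is finite exactly when the other is.

## 4. $\mathcal A$-controllability of the impulsive string

We turn to (1.2) and no longer assume $(H_2)$. Here $H=H_0^1(0,\pi)\times L^2(0,\pi)$, $e=\sin x$ and $S(2\pi)=\mathrm{Id}$.

The jumps may be those of (1.1) or the prescribed jumps of [1, Theorem 5.1]. Either way they only affect the state from which the last interval starts. We may therefore work on an impulse-free interval $[0,T]$, with arbitrary initial state $\xi_0$ and target $\xi_*$.

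A direct computation gives

$$M_I(hu)=\sum_{m\ge1}\gamma_m\Big(-\frac1m\int_Iu\sin mt\,dt,\ \int_Iu\cos mt\,dt\Big)\sin mx . \tag{4.1}$$

If $|I|=2\pi$ and all $\gamma_m\neq0$, every state with finitely many modes has this form.

Call $W\in H^1(I\times(0,\pi))$ *non-characteristic* if $W_t+W_x$ and $W_t-W_x$ are both nonzero almost everywhere. The next lemma expresses the principle, familiar from compensated compactness [15], that non-characteristic oscillations do not propagate. Its one-dimensional step is close to Davydov's results on convergence of image measures (see [16]).

**Lemma 4.1.** *Let $(H_1)$ and $(H_3)$ hold, and let $W$ be non-characteristic. Every sequence $\Lambda_j\to\infty$ has a subsequence, and a vector $\mu\in H$, such that*

$$M_If(\Lambda_jW+z_j)\to\mu\quad\text{in }H$$

*for every bounded sequence $(z_j)$ in $H^1(I\times(0,\pi))$.*

*Proof.* By $(H_3)$ and a partition of unity, $f$ is a uniform limit of finite sums of terms $\theta(t,x)F(r)$, with $\theta$ continuous and $F$ bounded and Lipschitz. By a diagonal argument it suffices to treat one such term. The functions $\Gamma_j(r)=\int_0^rF(\Lambda_js)\,ds$ are equi-Lipschitz. Pass to a subsequence converging locally uniformly to some $\Gamma$.

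Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. After odd extension, the map $(\eta,\psi)\mapsto\psi+\eta_x$ is $\sqrt2$ times an isometry from $H$ into $L^2(\mathbb T)$. It turns $S(t)$ into translation by $t$. Hence it sends $M_Ig$ to the function

$$y\mapsto\int_I\pm g(t,x_y(t))\,dt,\qquad\text{where } x_y(t)\in[0,\pi],\quad x_y(t)\equiv\pm(y-t)\pmod{2\pi}. \tag{4.2}$$

Put $\phi(t)=W(t,x_y(t))$ and $\phi_j(t)=\phi(t)+z_j(t,x_y(t))/\Lambda_j$. By Fubini's theorem, for almost every $y$ we have $\phi\in H^1(I)$ and $\phi'\neq0$ almost everywhere. Also, every subsequence has a further subsequence along which $\phi_j\to\phi$ in $H^1(I)$ for almost every $y$. For such $y$,

$$F(\Lambda_j\phi_j)\,\phi_j'=(\Gamma_j\circ\phi_j)'\to(\Gamma\circ\phi)'$$

in distributions. Since $\phi_j'\to\phi'$ in $L^2$, every weak-$*$ limit point of $F(\Lambda_j\phi_j)$ equals $(\Gamma\circ\phi)'/\phi'$.

Thus the integrals (4.2) converge for almost every $y$, and the limit does not involve $(z_j)$. They are uniformly bounded, so they converge in $L^2(\mathbb T)$. ∎

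**Theorem 4.1.** *Let $(H_1)$ and $(H_3)$ hold. Assume that $\gamma_m\neq0$ for all $m$ and that $h\ne0$ almost everywhere. If $b-t_p\ge2\pi$, then (1.2) is $\mathcal A$-controllable.*

*Proof.* We add a large constant to the control. Let $I=[0,2\pi]$, extend $h$ oddly, and let $k\in H^2(\mathbb T)$ be the odd solution of $-k''=h$. The linear response from rest to $u\equiv1$ is

$$W(t,x)=k(x)-\tfrac12\big(k(x+t)+k(x-t)\big).$$

It is again at rest at $t=2\pi$, and

$$W_t+W_x=k'(x)-k'(x+t),\qquad W_t-W_x=k'(x-t)-k'(x).$$

The derivative of $k'$ vanishes almost everywhere on each level set of $k'$. Since $h\neq0$ almost everywhere, these level sets are null. By Fubini's theorem, $W$ is non-characteristic.

Take $\Lambda_j$ and $\mu$ from Lemma 4.1. By (4.1), choose $u$ with $\|\xi_0+M_I(hu)+\mu-\xi_*\|<\varepsilon$. Under the control $u+\Lambda_j$, the displacement is $\Lambda_jW+z_j$, where $(z_j)$ is bounded in $H^1$ by the energy estimate. The final state is therefore

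$$\xi_0+M_I(hu)+M_If(\Lambda_jW+z_j)\ \longrightarrow\ \xi_0+M_I(hu)+\mu .\qquad∎$$

The time $2\pi$ cannot be lowered in this statement. Take $h=\pi-x$, so that $\gamma_m=2/m$, and let $T<2\pi$. There is a nonzero smooth $2\pi$-periodic function of mean zero that vanishes on $[0,T]$. It equals $\Omega^*S(t)\varphi$ for some $\varphi\neq0$ in $H$, and then $\varphi$ is orthogonal to every $M_{[0,T]}(hu)$. Lemma 2.1 rules out $\mathcal A$-controllability in time $T$.

If $h$ vanishes on an interval, the function $W$ above is no longer non-characteristic. In that case we cancel the resulting oscillations by symmetry.

**Theorem 4.2.** *Let $f=f(r)$ be bounded and Lipschitz, and let $\gamma_m\neq0$ for all $m$. Then (1.2) is $\mathcal A$-controllable in each of the following cases:*

*(a) $f$ is odd and $b-t_p\ge18\pi$;*

*(b) for some integer $n\ge2$, $h\neq0$ almost everywhere on an interval of length $2\pi/n$, and $b-t_p\ge(4n+6)\pi$.*

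*Proof.* Put $n=3$ in case (a), and let $T=(4n+6)\pi$.

We may allow finitely many *kicks* $\Delta\eta_t(s)=ch$ with $0<s<T$. Indeed, replace each kick by a short pulse of integral $c$. The linear responses converge in $L^1(0,T;H)$ and at time $T$, so the semilinear final states converge by Gronwall's lemma.

A *free wave* is a function $PS(t)\zeta$ with $\zeta\in H$.

**Step 1. A balanced trajectory.** We construct a control $u_*$ on $[0,2\pi n]$ whose linear response $W$ starts and ends at rest and has two properties. First, $W$ is non-characteristic on a time interval $I_*$ of length $2\pi$. Second,

$$M_{[0,2\pi n]}\big[f(w+\Lambda W)+f(-w-\Lambda W)\big]=0 \tag{4.3}$$

for every free wave $w$ and every $\Lambda$.

In case (a), let $u_*$ equal $\cos t$, $0$ and $-\cos t$ on three successive periods. On the middle period $W=\pi\gamma_1\sin t\sin x$, which is non-characteristic. Identity (4.3) holds because $f$ is odd.

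In case (b), extend $h$ oddly and periodically, and put $s_i=2\pi(i-1)/n$ for $1\le i\le n$. For almost every $y$, the numbers $h(y-s_i)$ are not all zero. By Fubini's theorem there are $c_1,\dots,c_n$ such that

$$\Sigma(y)=\sum_ic_ih(y-s_i)\neq0\quad\text{a.e.}$$

Apply the kick $c_ih$ at time $s_i$ and the kick $-c_ih$ at time $s_i'=s_i+2\pi(n+1-i)$. This removes the kicks in reverse order. Let $W_i$ be the free wave generated by the first $i$ kicks.

On $I_*=(s_n,s_n+2\pi)$ we have $W=W_n$, and $W_t\pm W_x=\pm\Sigma(t\pm x)$ is nonzero almost everywhere. For $i<n$ we have $W=W_i$ on $(s_i,s_{i+1})\cup(s_{i+1}',s_i')$. Modulo $2\pi$, this set is one full period.

Every free wave $D$ satisfies $D(t+\pi,\pi-x)=-D(t,x)$, and $S(\pi)\xi=-\xi(\pi-\cdot)$. It follows that $S(-t)J[f(D)+f(-D)]$ changes sign under $t\mapsto t+\pi$, so its integral over a period vanishes. Taking $D=w+\Lambda W_i$ for each $i$ proves (4.3).

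**Step 2. Choice of a background wave.** Fix $\varepsilon\in(0,1)$ and put $C_0=\|\xi_0\|+\|\xi_*\|+2N\sqrt\pi\,T+1$. For a first-mode state $\zeta$, with $w=PS(t)\zeta$, define

$$\delta(\zeta,\Lambda)=\sum_{\pm}\sum_I\ \sup_{z\in\mathcal K(I,C_0)}\big\|M_I\big[f(\pm(w+\Lambda W)+z)-f(\pm(w+\Lambda W))\big]\big\|,$$

where $I$ runs over the two components of $[0,2\pi n]\setminus I_*$.

By (2.2) and the symmetry of $\zeta_R$, we have $\sup_\Lambda\mathbb E\,\delta(\zeta_R,\Lambda)\le\varepsilon/2$ for large $R$. Fatou's lemma gives a state $\zeta$ and a sequence $\Lambda_j\to\infty$ with $\delta(\zeta,\Lambda_j)<\varepsilon$. Fix this $\zeta$. By (4.1), choose $u_\zeta$ with $M_{[0,2\pi]}(hu_\zeta)=\zeta$.

**Step 3. The control.** On five successive intervals of lengths $2\pi,\ 2\pi n,\ 2\pi,\ 2\pi n,\ 2\pi$, apply

$$u_\zeta,\qquad\Lambda_ju_*,\qquad-2u_\zeta,\qquad-\Lambda_ju_*+u\mathbf 1_{I_*},\qquad u_\zeta .$$

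The function $u$ will be chosen below. Each interval starts at a multiple of $2\pi$ and $f$ is autonomous, so we measure time from the start of each. Let $r_i$ be the value of $Mf(\eta)$ on the $i$-th interval. The state after the fourth interval is

$$\xi_0-\zeta+M_{I_*}(hu)+r_1+r_2+r_3+r_4 . \tag{4.4}$$

The vector $r_1$ depends on neither $j$ nor $u$. On the third interval, $\eta$ does not depend on $u$, and it is a fixed function plus an element of $\mathcal K([0,2\pi],C_0)$. After passing to a subsequence, $r_3$ therefore converges to some $\bar r_3$.

Solve the fifth stage backward from $\xi_*$, and call its initial state $Y$. Then $\|Y+\zeta-\xi_*\|\le2\pi N\sqrt\pi$. Now choose $u$, independent of $j$, with

$$\|\xi_0-\zeta+M_{I_*}(hu)+r_1+\bar r_3-Y\|<\varepsilon .$$

In particular, $\|\xi_0+M_{I_*}(hu)\|\le\|\xi_*\|+N\sqrt\pi\,T+1$.

On the second interval $\eta=(w+\Lambda_jW)+z$, and on the fourth $\eta=-(w+\Lambda_jW)+z$. On each component $I$ outside $I_*$, the preceding bounds give $z\in\mathcal K(I,C_0)$. Deleting $z$ on these components changes $r_2+r_4$ by less than $\varepsilon$, by Step 2.

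On $I_*$ the functions $z$ are bounded in $H^1$. By Lemma 4.1 for $W$ and $-W$, deleting $z$ there changes $r_2+r_4$ by $o(1)$ along a subsequence. Hence (4.3) gives $\limsup_j\|r_2+r_4\|\le\varepsilon$.

For large $j$, the state (4.4) is within $3\varepsilon$ of $Y$. By (2.1), $\|\xi(T)-\xi_*\|\le C\varepsilon$. ∎

Every nonzero piecewise continuous profile satisfies (b) for some $n$. For such a profile, any bounded Lipschitz $f(\eta)$, and no impulses, Lemma 2.1 and (4.1) now give a complete criterion: *the string is $\mathcal A$-controllable in some finite time if and only if all $\gamma_m\neq0$.*

## 5. Lack of $\mathcal A$-controllability

We now show that $(H_3)$ cannot be removed from Theorem 4.1. The nonlinearity will react to a displacement of size $2^n$ by exciting a mode whose cancellation requires a much larger displacement. This escape to ever higher modes is modelled on Kakutani's fixed-point-free map [17].

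**Theorem 5.1.** *There is a profile $h\in C[0,\pi]$, positive on $(0,\pi)$ and with all $\gamma_m>0$, that has the following property. For each $\nu\in(0,1]$ there is a $C^\infty$ function $f(t,x,r)$ with $|f|+|\partial_rf|\le45\nu$ such that, for every $b\in[2\pi,2\pi+1]$, the states of (1.2) reachable from rest, with zero jumps, omit a ball centred at $0$.*

*Proof.* Positive constants $c$ and $C$ will not depend on $u$, $\nu$, $b$, $n$ or the integer $n_0$ introduced below.

**Step 1. The profile.** Let $m_n=100^n$ for $n\ge1$, and put

$$h(x)=\pi-x-2\,\mathbf 1_{(0,\pi/2)}(x)\sum_{n\ge1}\big(2m_n^{-1}-m_n^{-3}\big)\sin m_nx .$$

This function is continuous, and it is positive on $(0,\pi)$. The integral $\int_0^{\pi/2}\sin m_nx\sin mx\,dx$ equals $\pi/4$ for $m=m_n$ and vanishes for all other even $m$. For odd $m$ its modulus is $m_n/|m^2-m_n^2|$.

Thus $\gamma_{m_n}=m_n^{-3}$, and $\gamma_m=2/m$ for the other even $m$. For odd $m$,

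$$|m\gamma_m-2|\le\frac8\pi\sum_n\frac{m}{(m+m_n)|m-m_n|}\le\frac8\pi\Big(\frac{101}{201}+\frac3{99}\Big)<\frac32 .$$

Here the $m_n$ nearest to $m$ contributes at most $101/201$, and all the others satisfy $|m-m_n|\ge m_n/3$. Consequently

$$\gamma_{m_n}=m_n^{-3},\qquad\gamma_m\ge\frac1{2m}\quad\text{for }m\notin\{m_n\}. \tag{5.1}$$

**Step 2. The nonlinearity.** Choose $\theta\in C_c^\infty(1,\frac54)$ and $\chi\in C_c^\infty(\pi-\frac14,\pi-\frac18)$ with values in $[0,1]$, such that $\chi\not\equiv0$ and $\theta=1$ on $I_1=[1.05,1.2]$.

Let $n_0$ be large. For $n\ge n_0$, choose smooth $\rho_n:\mathbb R\to[0,1]$ with $|\rho_n'|\le1$ and

$$\rho_n(s)=1\ \text{ if }2^{n-1}\le|s|\le2^{n+2},\qquad\rho_n(s)=0\ \text{ unless }2^{n-2}<|s|<2^{n+3}.$$

For $n=n_0$, omit the two lower bounds on $|s|$. Define

$$f(t,x,r)=\nu\,\theta(t)\chi(x)\sum_{k\ge n_0}\rho_k\Big(\frac r{\pi-x}\Big)\cos m_kt\,\sin m_kx .$$

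The sum is locally finite, with at most five nonzero terms at each point. So $f$ is smooth, $|f|\le5\nu$ and $|\partial_rf|\le40\nu$.

**Step 3. The displacement.** Let $u$ be any control with $\|\xi(b)\|\le1$, and put $\hat u(m)=\int_0^bu\,e^{-imt}dt$. By (4.1) and the boundedness of $f$,

$$\sum_{m\ge1}\gamma_m^2|\hat u(m)|^2\le C. \tag{5.2}$$

The odd periodic extension of $h$ equals $\pi-x$ on $(\pi/2,3\pi/2)$. This interval contains the domain of dependence of $\operatorname{supp}\theta\times\operatorname{supp}\chi$. On the latter set, d'Alembert's formula gives

$$\frac{\eta(t,x)}{\pi-x}=V(t)+z(t,x),\qquad V(t)=\int_0^t(t-s)u(s)\,ds,\qquad|z|+|z_x|\le C. \tag{5.3}$$

Since $b\le2\pi+1$, the $2\pi$-periodization of $u\mathbf 1_{[0,b]}$ equals $u$ on $I_1$. Hence on $I_1$,

$$V(t)=Q(t)-\frac1{2\pi}\sum_{m\neq0}\frac{\hat u(m)}{m^2}e^{imt},$$

where $Q$ is a polynomial of degree at most two. By (5.1) and (5.2), the terms with $|m|\notin\{m_n\}$ have total modulus at most $C$. Thus $|V-Y|\le C$ on $I_1$, where

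$$Y(t)=Q(t)+2\operatorname{Re}\sum_na_ne^{im_nt},\qquad a_n=-\frac{\hat u(m_n)}{2\pi m_n^2}.$$

Put $K=\|Y\|_{L^2(I_1)}$. We claim that

$$\|(a_n)\|_{\ell^2}+\|Y\|_{L^4(I_1)}\le CK. \tag{5.4}$$

The frequencies $\pm m_n$ are separated by at least $200$. By Ingham's inequality [18], the $L^2$ norm of the series on a fixed interval longer than $2\pi/200$ is equivalent to $\|(a_n)\|_{\ell^2}$. These series therefore form a closed subspace of $L^2(I_1)$.

That subspace contains no nonzero polynomial of degree at most two. To see this, take a third difference with step $1/100$ and apply Ingham's inequality again. It follows that $\|Q\|_{L^\infty(I_1)}+\|(a_n)\|_{\ell^2}\le CK$. Finally, the $L^4(\mathbb T)$ norm of a lacunary series is at most a constant times its $L^2(\mathbb T)$ norm [19, Chapter V, §8]. This proves (5.4).

**Step 4. A mode that cannot be cancelled.** By (5.4) and the Paley–Zygmund and Chebyshev inequalities, $cK\le|Y|\le CK$ on a subset of $I_1$ of measure at least $c$.

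If $K>0$, this range meets a bounded number of dyadic intervals. So there are an integer $j$ and a set $E\subset I_1$ with

$$|E|\ge c,\qquad 2^j\le|Y|<2^{j+1}\ \text{ on }E,\qquad K\le C2^j .$$

Put $n=\max\{j,n_0\}$. If $K=0$, put $n=n_0$ and $E=I_1$. In either case, (5.3) shows for large $n_0$ that

$$\rho_n\big(\eta/(\pi-x)\big)=1\ \text{ on }E\times\operatorname{supp}\chi,\qquad K\le C2^n .$$

Test the final state against the mode $m_n$:

$$\big\langle S(-b)\xi(b),J\sin m_nx\big\rangle=\frac\pi2\gamma_{m_n}\operatorname{Re}\hat u(m_n)+\int_0^b\!\!\int_0^\pi f(\eta)\cos m_nt\,\sin m_nx\,dx\,dt .$$

By (5.1) and (5.4), the first term has modulus at most $C2^n/m_n$.

In the integral, consider a summand of $f$ with $k\ne n$. By (5.3), the function $x\mapsto\chi(x)\rho_k(\eta/(\pi-x))$ is compactly supported and $C$-Lipschitz. Integration by parts bounds this contribution by $C/|m_k-m_n|$. The total over $k\neq n$ is at most $Cn/m_n$.

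The summand with $k=n$ has a nonnegative integrand, so it contributes at least

$$\nu\int_E\cos^2m_nt\,dt\int_0^\pi\chi\sin^2m_nx\,dx\ge c\nu .$$

Here we used $|\{t\in I_1:|\cos m_nt|<\delta\}|\le2\pi\delta$. Altogether,

$$\sqrt{\pi/2}\,\|\xi(b)\|\ge c\nu-C\,50^{-n_0}.$$

Choose $n_0$ so that the right side is positive. The bound does not depend on $u$, which proves the theorem. ∎

In this example the linear system is $\mathcal A$-controllable and $\kappa$ is bounded and continuous. Compactness is thus the only hypothesis of [1, Theorem 3.2] that fails.

## 6. Applications

**Example 6.1.** Consider the sine-Gordon string, that is, (1.2) with $f=-\sin\eta$ and arbitrary jumps. For every $h\in L^2(0,\pi)$ with all $\gamma_m\neq0$, Corollary 3.1 gives $\mathcal A$-controllability when $b-t_p\ge8\pi$. This covers $h=\mathbf 1_{(0,a)}$ for every irrational $a/\pi\in(0,1)$, since

$$\gamma_m=\frac{2(1-\cos ma)}{\pi m}.$$

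No Diophantine condition is needed. For profiles that are also nonzero almost everywhere, Theorem 4.1 reduces the time to $2\pi$.

The nonlinearity $\tanh\eta$ does not satisfy $(H_2)$. It is covered by Theorem 4.2(a), for every profile with all $\gamma_m\ne0$, when $b-t_p\ge18\pi$.

**Example 6.2.** Let $G\subset\mathbb R^d$ be smooth, bounded and connected, and let $G_0\subset G$ be nonempty and open. Consider

$$\eta_{tt}-\Delta_x\eta+\sin\eta=\mathbf 1_{G_0}u,\qquad\eta|_{\partial G}=0,\qquad\eta_t(t_k^+)=\beta_k\eta_t(t_k),$$

with $\eta$ continuous in time and $\beta_k\neq0$. Let $L$ be the supremum over $x\in G$ of the distance within $G$ from $x$ to $G_0$. The linear equation without impulses is $\mathcal A$-controllable in every time greater than $2L$ (see [20] and its references).

Suppose that $(0,b)$ contains four disjoint impulse-free intervals, each longer than $2L$. The jump maps are invertible, so Theorem 3.1 gives $\mathcal A$-controllability in $H_0^1(G)\times L^2(G)$. No geometric control condition is needed, and the time does not depend on the data or the accuracy.

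## 7. Conclusion

For impulsive wave equations with bounded Lipschitz pointwise nonlinearities, compactness of the semigroup cannot simply be dropped, but averaging can replace it. A uniform mean is enough for every bounded actuator that controls the linear equation, at the cost of a factor of at most four in time. For the string, no mean is needed under the assumptions of Theorems 4.1 and 4.2.

The following questions are not settled here.

**Time $2\pi$ for all profiles:** The counterexample depends on $x$. We do not know whether the conclusion of [1, Theorem 5.1] holds for all $x$-independent nonlinearities. This is open even for $\sin\eta$ with general profiles that vanish on a set of positive measure.

**The factor four:** We do not know whether any loss of time is necessary in Corollary 3.1.

**Nonlinearities without a mean:** For arbitrary actuators in higher dimensions, the case $f=\tanh\eta$ remains open.
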